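# An exact theory of transfer and interference in randomly initialized deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training one network on several tasks can lower the test error on a task, or raise it. For deep linear networks, Lampinen and Ganguli showed that this transfer benefit is determined by the singular values of two teachers and the overlaps of their input features. Their theorem gives neither its value nor its sign, and their dynamics assume a student that starts aligned with the training data. We give the benefit in closed form for any number of low-rank tasks and any depth. We prove that the formula holds from random orthogonal initial weights, at a width polynomial in the input dimension. We also find the learning curves of teachers whose rank is proportional to the dimension. For two rank-one tasks with heads of equal size, transfer is positive exactly above a critical alignment, although it need not be monotone in the alignment. When outputs are at least as numerous as inputs, a rank-one task can gain only if some mode of the combined teacher is hidden in the noise.

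## 1 Introduction

Anyone who adds an auxiliary task to a network would like to know beforehand whether it will help. Lampinen & Ganguli (2019) posed this question for a linear student that learns from two noisy teachers and is stopped early. Their transfer theorem says that, at a given noise level, the answer depends only on the singular values $S_A,S_B$ of the teachers and on the overlap matrix $Q=V_A^TV_B$. They also reduced the spectrum of the combined teacher to a small eigenvalue problem. Their analytic learning curves describe *training-aligned* (TA) students, which are given the singular vectors of the data at initialization. For random students, and for the sign of the benefit, they relied on numerical evidence and qualitative arguments.

We strengthen the transfer theorem in three steps. First, we show that a wide random student of any depth acts on the data as an explicit singular value filter (Thm 1). Second, we replace the overlap matrix by one spectral measure per task and compute the benefit (Thm 2, our main result). Third, we derive sharp conditions for its sign (Thm 3).

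The main difficulty lies in the first step. A small initialization makes training last for a time polynomial in the dimension, so a direct Grönwall estimate would require exponential width. We show that perturbations grow only by a polynomial factor over the whole of training, with no assumption on spectral gaps.

Aligned dynamics go back to Saxe et al. (2014). Closed-form unaligned solutions are available for one hidden layer (Fukumizu, 1998; Braun et al., 2022; Martin et al., 2026). Deeper networks have been studied at vanishing initialization (Li et al., 2021; Jacot et al., 2021), at infinite width in fixed dimension (Chizat et al., 2024), and by dynamical mean-field theory (Lauditi et al., 2026). Our reference trajectory uses the observation of Yaras et al. (2023) that orthogonal initialization confines learning to a small invariant subspace.

On the statistical side, the closest work is Baharav et al. (2025). They compute how well the SVD of stacked matrices recovers a partially shared input subspace. Du et al. (2026) give optimal spectral methods for weak recovery from two rank-one views. Liu et al. (2026) bound the error of rank-constrained multi-task regression with scalar outputs, and Milanesio et al. (2026) analyze online auxiliary learning. The quantity in the transfer theorem, the early-stopped error of one head of a deep student, is different from each of these.

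## 2 Theoretical framework

### 2.1 Several noisy teachers

There are $K$ tasks on $n$ shared inputs. Teacher $k$ is an $m_k\times n$ matrix of rank $r_k$, with SVD $\overline W_k=U_kS_kV_k^T$. Put $m=\sum_k m_k$ and $r=\sum_k r_k$. Let $\overline W$ be the $m\times n$ stack of the teachers, and let $\Pi_k$ project onto the outputs of task $k$.

As in Lampinen & Ganguli (2019), the training set has $n$ orthonormal inputs and Gaussian label noise. It is therefore summarized by
$$Y=\overline W+Z=\sum_\alpha \hat s_\alpha\hat u_\alpha\hat v_\alpha^T,\qquad Z_{ij}\ \text{i.i.d. }\mathcal N(0,1/n),\qquad \hat s_1\ge\hat s_2\ge\cdots.$$

Let $G$ be the $r\times r$ matrix with blocks $G_{kl}=S_kV_k^TV_lS_l$. Write $\lambda_1\ge\dots\ge\lambda_r$ for its eigenvalues and $e_\alpha$ for orthonormal eigenvectors. The *share* $w_{k\alpha}$ of task $k$ in mode $\alpha$ is the squared norm of the $k$th block of $e_\alpha$.

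With $U=\operatorname{diag}(U_1,\dots,U_K)$ we have $\overline W\,\overline W^T=UGU^T$. Hence $\bar u_\alpha=Ue_\alpha$ are left singular vectors of $\overline W$, and $|\Pi_k\bar u_\alpha|^2=w_{k\alpha}$. The spectral measure of $\overline W\,\overline W^T$ seen by head $k$, and the total measure, are
$$\nu_k=\sum_{\alpha\le r}w_{k\alpha}\delta_{\lambda_\alpha}+(m_k-r_k)\delta_0,\qquad \nu=\sum_k\nu_k .$$

### 2.2 Students and the transfer benefit

The student $W=W_L\cdots W_1$ has $L\ge2$ weight matrices and hidden width $N$. It follows gradient flow on $\frac12\|Y-W\|_F^2$. We consider two initializations of scale $\epsilon\in(0,1]$.

* The **random student** has $W_l(0)=\epsilon O_l$ and $N\ge\max(m,n)$. The matrices $O_1,O_2,\dots,O_{L-1},O_L^T$ are independent and uniform among matrices with orthonormal columns.
* The **TA student** carries each of the $\min(m,n)$ data modes along its own chain of hidden units, with all weights in the chain equal to $\epsilon$.

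The test error of head $k$ on isotropic inputs is $E_k(t)=\|\Pi_k(W(t)-\overline W)\|_F^2$. The transfer benefit is
$$\mathcal T_k=\inf_{t\ge0}E_k^{\rm alone}(t)-\inf_{t\ge0}E_k(t),$$
where $E_k^{\rm alone}$ refers to the same kind of student trained on task $k$ only. Dividing by $\|\overline W_k\|_F^2$ gives the normalization of Lampinen and Ganguli. For a single matrix, $\|\cdot\|$ denotes the operator norm.

## 3 Learning dynamics from random initial weights

Consider a network $\theta=(\theta_1,\dots,\theta_L)$ with one input, one output and two units in each hidden layer. Let it ascend the gradient of its own output:
$$\frac{d\theta}{du}=\nabla_\theta(\theta_L\cdots\theta_1),\qquad \theta(0)=\big((1,0)^T,I_2,\dots,I_2,(0,1)\big).\tag{1}$$
Write $F(u)=\theta_L\cdots\theta_1$. This function depends only on $L$. It increases from $0$ to $\infty$ on an interval $[0,u_L)$, with $u_L<\infty$ for $L\ge3$ (App. A.1). For $L=2$ it is $\sinh 2u$. Define the learning curve
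$$f_t(s)=\epsilon^LF(u(t)),\qquad \dot u=\epsilon^{L-2}\big(s-\epsilon^LF(u)\big),\quad u(0)=0,\tag{2}$$
and put $f_t(Y)=\sum_\alpha f_t(\hat s_\alpha)\hat u_\alpha\hat v_\alpha^T$.

**Thm 1 (Wide random students are spectral filters).** *For each $L\ge2$ there is a constant $C_L$ with the following property. For every fixed $m\times n$ matrix $Y$, all $\epsilon,\eta\in(0,1]$ and all $T\ge0$, the random student satisfies*
$$\mathbb P\Big(\sup_{t\le T}\|W(t)-f_t(Y)\|_F>\eta\Big)\le\Big(\frac{2+\|Y\|}{\epsilon}\Big)^{C_L}\frac{(1+T)^2\,mn}{\eta^2N}.$$

The proof is in App. A. The TA student obeys $W(t)=f_t(Y)$ exactly, with a different $F$ (Saxe et al., 2014). In its case (1) is a scalar chain started at $(1,\dots,1)$. This gives $F(u)=(1-(L-2)u)^{-L/(L-2)}$ for $L\ge3$, and $F(u)=e^{2u}$ for $L=2$.

Comparing the two functions gives the cost of having to align. For $L\ge3$ and $\epsilon\to0$, a random start multiplies the learning time of every mode by the same factor, whatever the data. For $L=3$ this factor is the positive root of $u\tanh u=1$, about $1.20$ (App. B).

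## 4 A formula for the transfer benefit

In the low-rank limit we fix $K$, the ranks and $G$, and let $n\to\infty$ with $m_k/n\to a_k>0$. Put $a=\sum_k a_k$. The noise singular values then end at $b=1+\sqrt a$. Call mode $\alpha$ *visible* if $\lambda_\alpha>\sqrt a$, and define
$$s(\lambda)=\sqrt{\frac{(\lambda+1)(\lambda+a)}{\lambda}},\qquad h(\lambda)=\frac{(\lambda^2-a)_+}{\lambda+1}.$$
For the task $k$ under consideration, set
$$\mu_\alpha=w_{k\alpha}h(\lambda_\alpha),\qquad \varphi(\mu)=\frac{\mu^2}{\mu+a_k}.$$
Let $\Gamma_0=0$ and
$$\Gamma_j=\sum_{\alpha<j}\Big[(1-\lambda_\alpha^{-2})\mu_\alpha-a_k(1+\lambda_\alpha^{-1})^2\Big]+\varphi(\mu_j).\tag{3}$$
This will be the drop in test error obtained by learning $j-1$ modes completely and stopping at the best point of mode $j$.

**Thm 2 (Exact transfer theorem).**

**(a) Any size.** *Suppose that replacing $\overline W$ by $O\overline WO'$, with $O,O'$ orthogonal, replaces $W(t)$ in law by $OW(t)O'$. This covers TA students and rotation-invariant initializations of any width and depth. Then, whenever second moments are finite,*
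$$\mathbb E\,E_k(t)=\int\psi_t\,d\nu_k,$$
*where $\psi_t$ is the same function for all tasks and depends on the teachers only through $\nu$.*

**(b) Low rank.** *Take the low-rank limit with $\epsilon^L=n^{-\gamma}$ and $\gamma>1/2$. Suppose the visible eigenvalues of $G$ are simple. Define $J$ as follows.*

* *For $L\ge3$, $J$ is the number of visible modes.*
* *For $L=2$, $J$ is the number of visible modes with $s(\lambda_\alpha)>2\gamma b/(2\gamma-1)$. We assume that none gives equality.*

*Then, for the TA student and for the random student of width $N\ge n^{C(L,\gamma)}$,*
$$\inf_{t\ge0}E_k(t)\ \longrightarrow\ \operatorname{tr}G_{kk}-\max_{0\le j\le J}\Gamma_j\qquad\text{in probability.}\tag{4}$$
*Consequently, if task $k$ alone also satisfies these hypotheses,*
$$\mathcal T_k\ \longrightarrow\ \max_{0\le j\le J}\Gamma_j-\max_{0\le j\le J^{\rm alone}}\Gamma_j^{\rm alone},\tag{5}$$
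*where the second term is computed with $(G_{kk},a_k)$ in place of $(G,a)$.*

**(c) Extensive rank.** *Let the ranks be arbitrary. Suppose $\|\overline W\|$ is bounded, $m/n\to a>0$, and $\nu_k/n\to\tilde\nu_k$ and $\nu/n\to\tilde\nu$ weakly. For large $\operatorname{Im}z$, let $g$ be the unique solution with $|g|\le1$ of*
$$g=(z-g)\int\frac{d\tilde\nu(\lambda)}{\omega-\lambda},\qquad \omega=(z-g)\Big(z-g-\frac{1-a}{z}\Big).\tag{6}$$
*There are a measure $\pi_k$ and a signed measure $\chi_k$, both compactly supported, such that*
$$\int\frac{d\pi_k(s)}{z-s}=(z-g)\int\frac{d\tilde\nu_k(\lambda)}{\omega-\lambda},\qquad \int\frac{d\chi_k(s)}{z-s}=\int\frac{\lambda\,d\tilde\nu_k(\lambda)}{\omega-\lambda}.$$
*Extend $f_t$ to an odd function. For the random student with $\epsilon$ fixed and $N/n\to\infty$,*
$$\frac{E_k(t)}{n}\ \longrightarrow\ \int\lambda\,d\tilde\nu_k-2\int f_t\,d\chi_k+\int f_t^2\,d\pi_k\tag{7}$$
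*in probability, uniformly over $t\ge0$. In particular, the early-stopping error divided by $n$ converges to the infimum of the right side.*

The proof is in Apps. C and D.

Part (a) sharpens the original invariance statement for mean learning curves. The joint curve of a head depends on at most $2r$ numbers, whereas $(S_A,S_B,Q)$ contains $r+r_Ar_B$. Part (b) shows that wide random students and TA students have the same limiting benefit, and that it is the same at every depth $L\ge3$.

For $K=1$, the two kinds of terms in (3) reduce to the known gains from hard thresholding and optimal shrinkage (Gavish & Donoho, 2014; 2017). With several tasks, head $k$ receives only its share $w_{k\alpha}$ of the signal in a completed mode. It pays the noise cost $a_k(1+\lambda_\alpha^{-1})^2$ however small that share is. This is a source of interference.

## 5 The sign of transfer

In this section $L\ge3$, and $\mathcal T_k$ denotes the limit (5). For two rank-one tasks $A,B$, write $x=s_A^2$, $y=s_B^2$ and $q=v_A^Tv_B$.

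**Thm 3 (When transfer helps).**

**(a) A sharp alignment threshold.** *Take two rank-one tasks with $a_A=a_B=\mathcal A$. For all $x,y,\mathcal A>0$ there is $q_c\in[0,1]$ such that, for $q\neq0$,*
$$\mathcal T_A>0\iff |q|>q_c.$$
*If $\mathcal A\ge1/2$, then $q_c^2=\min\{1,(\lambda_c-x)(\lambda_c-y)/(xy)\}$, where $\lambda_c$ is the largest real root of*
$$P(\lambda)=(\lambda-y)(\lambda^2-2\mathcal A)-\mu_0(\lambda+1)(2\lambda-x-y),\qquad \mu_0=\frac{(x^2-\mathcal A)_+}{x+1}.$$

**(b) A gain requires a hidden mode.** *Let $K\ge2$ and $a\ge1$. If all $r$ modes are visible, then $\mathcal T_k<0$ for every rank-one task $k$, whatever the ranks of the others. This statement fails for every $a<1$.*

**(c) Strong tasks interfere.** *Let $G=\tau G^0$ with $G^0$ positive definite. Suppose $G^0$ and $G^0_{kk}$ have simple spectra and $w_{kr}>0$. Then $\mathcal T_k\to-a_k(r-r_k)$ as $\tau\to\infty$.*

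**(d) More alignment can hurt.** *In the setting of (a), let $\mathcal A=1/2$ and $x>y>1$. Then $\mathcal T_A$ is strictly decreasing in $|q|$ near $q=0$.*

The proof is in App. E. As an example, take $\mathcal A=1/2$, the aspect ratio in the transfer experiments of Lampinen and Ganguli, and $s_A=s_B=3$. Then $\lambda_c=17.1$, so joint training helps exactly when $|q|>0.9$.

## 6 Discussion

The benefit of joint training can be computed from the eigenvalues of the combined teacher and from each task's share in them. Early stopping cannot skip a mode. A task therefore pays for every mode that is learned before the last one it needs. At high SNR, Thm 3(c) puts this price at $a_k$ for each feature of the other tasks.

The results assume white inputs and Gaussian noise. For random students, formula (4) requires orthogonal layers and a polynomial width whose exponent we have not optimized. We do not prove it for the narrow random students simulated by Lampinen and Ganguli, to which only Thm 2(a) applies.

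## A Random students of any depth: proof of Thm 1

In this appendix $c,C>0$ depend only on $L$, and $\Lambda=2+\|Y\|$. A tuple of matrices is measured by the Euclidean norm of all its entries.

### A.1 A single mode

Along (1), $\frac{d}{du}\|\theta_l\|_F^2=2F$ for every $l$. With $\rho=|\theta_1|$, each $\|\theta_l\|_F^2$ therefore equals $\rho^2$ or $\rho^2+1$. Euler's identity and Cauchy–Schwarz give
$$F'=\|\nabla_\theta(\theta_L\cdots\theta_1)\|^2\ge L^2F^2/\|\theta\|^2,\qquad (\|\theta\|^2)'=2LF.$$
Since $F(0)=0$ and $F'(0)=L$, both $F$ and $\rho$ increase. Also $F/\|\theta\|^L$ is nondecreasing, as in the normalized-margin argument of Lyu & Li (2020).

Fix $u_0\in(0,u_L)$. Then
$$F\ge c\rho^L,\qquad \rho'=F/\rho\ge c\rho^{L-1}\qquad(u\ge u_0).\tag{8}$$
Thus $\rho$ and $F$ tend to infinity, in finite time if $L\ge3$. Moreover
$$\int_0^u\rho^{L-2}\le C+C\log\rho(u).\tag{9}$$

The matrices $\theta_{l+1}^T\theta_{l+1}-\theta_l\theta_l^T$ are conserved. For $L\ge3$ it follows that $\theta_2^T\theta_2=\theta_1\theta_1^T+\operatorname{diag}(0,1)$, and that all the $2\times2$ layers have the same singular values. Hence
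$$|\det\theta_l|\le\rho\qquad(1<l<L).\tag{10}$$

### A.2 A decoupled reference trajectory

We may assume $N\ge m+n$, since otherwise the bound in Thm 1 is trivial. Rotate the hidden layers so that $O_2=\dots=O_{L-1}=I$. Then $A=O_1$ and $B=O_L^T$ are still independent and uniform, and $X=A^TB$ satisfies $\mathbb E\|X\|_F^2=mn/N$.

If $\|X\|<1$, put
$$B'=(B-AX)(I-X^TX)^{-1/2}.$$
Its columns are orthonormal and orthogonal to those of $A$. Since $B=AX+B'(I-X^TX)^{1/2}$,
$$\|B-B'\|_F\le2\|X\|_F,\qquad \|B-B'\|\le2\|X\|.\tag{11}$$

The *reference network* follows the same gradient flow, started with $B'$ in place of $B$. For $1\le\alpha\le\min(m,n)$, its block $\alpha$ consists of the input direction $\hat v_\alpha$, the plane spanned by $A\hat v_\alpha$ and $B'\hat u_\alpha$ in each hidden layer, and the output direction $\hat u_\alpha$. Block $0$ consists of the orthogonal complements in every layer.

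The initial weights and $Y$ are block diagonal, so the weights remain block diagonal. Block $0$ has either no inputs or no outputs, and does not move. By substitution, block $\alpha$ equals $\epsilon\theta(u_\alpha(t))$, where $u_\alpha$ solves (2) with $s=\hat s_\alpha$. The reference network therefore computes exactly $f_t(Y)$.

Put
$$f_\alpha=f_t(\hat s_\alpha),\qquad R_\alpha=\hat s_\alpha-f_\alpha\ge0,\qquad \sigma_\alpha=\epsilon\rho(u_\alpha),\qquad \kappa_\alpha=R_\alpha\sigma_\alpha^{L-2},$$
with $R_0=\kappa_0=0$ and $\sigma_0=\epsilon$. Scalar comparison shows that $\sigma_\alpha$ is nondecreasing in $\hat s_\alpha$. By (8), $\epsilon\le\sigma_\alpha\le C\Lambda$. Since $\kappa_\alpha\,dt=\rho^{L-2}du_\alpha$, (9) gives
$$\int_0^\infty\kappa_\alpha\,dt\le C\log(\Lambda/\epsilon).\tag{12}$$

### A.3 Perturbations grow at most polynomially

**Lemma 1.** *Let $H(t)$ be the Hessian of the loss along the reference trajectory. The propagator of $\dot\delta=-H(t)\delta$, from any time to any later time, has norm at most $(\Lambda/\epsilon)^C$.*

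**Proof:** Let $W^{(1)}$ and $W^{(2)}$ be the terms of first and second order in $\delta$ of $(W_L+\delta_L)\cdots(W_1+\delta_1)$. Then
$$-\langle\delta,H\delta\rangle=-\|W^{(1)}\|_F^2+2\langle Y-W,W^{(2)}\rangle.$$

Split each $\delta_l$ into pieces that map one block to another. The $(\alpha,\beta)$ block of $W^{(1)}$ involves only the pieces $\beta\to\alpha$. Since $Y-W$ is block diagonal, the second term couples these pieces only with the pieces $\alpha\to\beta$. So $H(t)$ splits over mutually orthogonal, time-independent subspaces, one for each unordered pair $\{\alpha,\beta\}$. By (12) it suffices to prove, on each of these subspaces,
$$-\langle\delta,H\delta\rangle\le C(\kappa_\alpha+\kappa_\beta)\qquad\text{for }\|\delta\|=1.\tag{13}$$

Order the pair so that $\hat s_\alpha\ge\hat s_\beta$, with block $0$ last. All layers of both blocks then have norm at most $C\sigma_\alpha$, so $\|W^{(2)}\|\le C\sigma_\alpha^{L-2}$. This proves (13) if $\alpha=\beta$ or $\beta=0$. It also does so if $u_\alpha\le u_0$, because then $\sigma_\alpha\le C\sigma_\beta$.

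In the remaining case, $f_\alpha\ge c\sigma_\alpha^L$ by (8). In either block, let $p_l$ be the product of layers $1,\dots,l$, and let $q_l^T$ be the product of layers $l+1,\dots,L$. Thus $|p_l|\le C\sigma^l$ and $|q_l|\le C\sigma^{L-l}$.

Write $d_i$ for the piece $\beta\to\alpha$ of $\delta_i$, and $d_j'$ for the piece $\alpha\to\beta$ of $\delta_j$. The two possibly nonzero entries of $W^{(1)}$ are $\xi=\sum_i\xi_i$ and $\zeta=\sum_j\zeta_j$, where
$$\xi_i=(q_i^\alpha)^Td_i\,p_{i-1}^\beta,\qquad \zeta_j=(q_j^\beta)^Td_j'\,p_{j-1}^\alpha.$$
Furthermore
$$W^{(2)}_{\beta\beta}=\sum_{i<j}(q_j^\beta)^Td_j'\,M_{ij}\,d_i\,p_{i-1}^\beta,$$
where the $2\times2$ matrix $M_{ij}$ is the product of the $\ell=j-i-1$ intervening layers of block $\alpha$.

Any $2\times2$ matrix $M$ satisfies
$$(q^TMp)M-Mpq^TM=\det(M)\,q^\perp(p^\perp)^T,$$
where $\perp$ is rotation by a right angle. Apply this with $M=M_{ij}$, $p=p_i^\alpha$ and $q=q_{j-1}^\alpha$, for which $q^TMp=f_\alpha$. By (10),
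$$\Big\|M_{ij}-\frac{p_{j-1}^\alpha(q_i^\alpha)^T}{f_\alpha}\Big\|\le\frac{C(\epsilon\sigma_\alpha)^\ell\sigma_\alpha^{L-\ell}}{f_\alpha}\le C\epsilon^\ell.$$
So the $(i,j)$ term of $W^{(2)}_{\beta\beta}$ differs from $\xi_i\zeta_j/f_\alpha$ by at most $C\sigma_\beta^{L-2-\ell}\epsilon^\ell\le C\sigma_\beta^{L-2}$.

For the missing indices $i\ge j$ we have
$$|\xi_i\zeta_j|/f_\alpha\le C\sigma_\beta^{L-2}(\sigma_\beta/\sigma_\alpha)^{i-j+1}\le C\sigma_\beta^{L-2}.$$
Hence $|W^{(2)}_{\beta\beta}-\xi\zeta/f_\alpha|\le C\sigma_\beta^{L-2}$, and
$$-\langle\delta,H\delta\rangle\le-\xi^2-\zeta^2+\frac{2R_\beta|\xi\zeta|}{f_\alpha}+C(\kappa_\alpha+\kappa_\beta).$$

Finally, $R_\beta\le\hat s_\alpha=f_\alpha+R_\alpha$. The first three terms therefore sum to at most $2R_\alpha|\xi\zeta|/f_\alpha$. This is at most $C\kappa_\alpha$, because $|\xi|,|\zeta|\le C\sigma_\alpha^{L-1}$. This proves (13). ∎

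### A.4 The nonlinear flow

Let $\delta(t)$ be the difference between the weights of the student and those of the reference. Take $D=(\Lambda/\epsilon)^C$ with $C$ large.

While $\|\delta\|\le1$, the nonlinear remainder in the equation for $\delta$ has norm at most $D\|\delta\|^2$. Indeed, it is a sum of boundedly many matrix products, each with at least two factors from $\delta$, and all other factors have operator norm at most $C\Lambda$. In the same way, $\|W(t)-f_t(Y)\|_F\le D\|\delta\|$.

Suppose $\|\delta(0)\|\le\eta/(8D^3(1+T))$. As long as $t\le T$ and $\|\delta\|$ has stayed at most $2D\|\delta(0)\|$, Duhamel's formula and Lemma 1 give
$$\|\delta(t)\|\le D\|\delta(0)\|+4D^4T\|\delta(0)\|^2\le\tfrac32D\|\delta(0)\|.$$
By continuity the bound holds on all of $[0,T]$, and then $\|W(t)-f_t(Y)\|_F\le\eta$ there.

By (11), $\|\delta(0)\|\le2\|X\|_F$. Markov's inequality for $\|X\|_F^2$ completes the proof of Thm 1. ∎

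## B Learning times and the alignment lag

The following estimates hold for both choices of $F$. Scalar comparison shows that $f_t(s)$ is nondecreasing in $s$ and lies in $[0,\max(s,\epsilon^L)]$. It increases in $t$ when $s>\epsilon^L$.

For $0<x<s$ and small $\epsilon$, the curve $f_t(s)$ reaches $x$ at time
$$t(x,s)=\epsilon^{2-L}\int_0^{F^{-1}(x/\epsilon^L)}\frac{du}{s-\epsilon^LF(u)}.$$
Let $\epsilon^L=n^{-\gamma}$, let $(x,s)$ range over a compact subset of $\{0<x<s\}$, and fix $\kappa>0$.

If $L\ge3$, dominated convergence gives $\epsilon^{L-2}t(x,s)\to u_L/s$ uniformly. A mode of strength $s'$ has $u(t)\le\epsilon^{L-2}s't$. For $s'\le s-\kappa$ and $t\le t(x,s)$, this stays away from $u_L$. Therefore
$$f_t(s')=O(n^{-\gamma})\qquad\big(t\le t(x,s),\ s'\le s-\kappa\big).\tag{14}$$

If $L=2$, the explicit form of $F$ gives $t(x,s)=\frac{\gamma\log n}{2s}+O(1)$. The bound $u(t)\le s't$ then gives
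$$f_t(s')=O\big(n^{-\gamma(1-s'/s)}\big)\qquad\big(t\le t(x,s),\ s'\le s-\kappa\big).\tag{15}$$
Inserting (15) into (2) shows that $u(t)=s't-o(1)$. So when $t=t(x,s)$ and $s'\ge\kappa$, the right side of (15) is also a lower bound, up to a constant.

For $L\ge3$ the TA function $F$ blows up at $1/(L-2)$. The lag factor is therefore $(L-2)u_L$, with $u_L$ taken from (1).

To compute it for $L=3$, let $\Sigma$ exchange the two coordinates. The flow preserves the relation $\theta_3^T=\Sigma\theta_1$ together with the symmetry of $M=\Sigma\theta_2$. The conservation law gives
$$M'=\theta_1\theta_1^T=M^2-\operatorname{diag}(0,1).$$
The solution is $M=-\Phi'\Phi^{-1}$, where $\Phi$ has rows $(1,-u)$ and $(-\sinh u,\cosh u)$. It blows up when $\det\Phi=0$, that is, when $u\tanh u=1$.

## C The training data seen through one head

All random limits below are in probability.

### C.1 The resolvent

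We recall a standard deterministic equivalent (Dozier & Silverstein, 2007; Hachem et al., 2007). We include its short Gaussian proof because we also need the off-diagonal block.

For an $m\times n$ matrix $M$, put $\mathbf M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. Let $\mathcal R=(z-\mathbf Y)^{-1}$ and $g_i=\frac1n\operatorname{tr}\mathcal R_{ii}$ for $i=1,2$. Then $g_2=g_1+(1-m/n)/z$.

Assume that $\|\overline W\|$ is bounded, $\nu/n\to\tilde\nu$, and $\operatorname{Im}z$ is large. Gaussian integration by parts gives, in operator norm,
$$\mathbb E[\mathbf Z\mathcal R]=\mathbb E[\operatorname{diag}(g_2I_m,g_1I_n)\mathcal R]+O(1/n).$$
By the Gaussian Poincaré inequality, bilinear forms of $\mathcal R$ in unit vectors have variance $O(1/n)$. So do normalized traces of $\mathcal R$ against bounded matrices. The identity $(z-\overline{\mathbf W}-\mathbf Z)\mathcal R=I$ now yields
$$\mathbb E\mathcal R=\big(z-\overline{\mathbf W}-\operatorname{diag}(\mathbb Eg_2\,I_m,\mathbb Eg_1\,I_n)\big)^{-1}+o(1).$$

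Taking the trace of the first block shows that $\mathbb Eg_1$ solves (6) up to $o(1)$. For large $\operatorname{Im}z$, the map in (6) is a contraction of the disc $|g|\le1$. Hence $\mathbb Eg_1\to g$. In the bilinear forms and traces above, we may therefore replace $\mathcal R$, with error $o(1)$, by
$$\begin{pmatrix}(z-g)(\omega-\overline W\,\overline W^T)^{-1}&(\omega-\overline W\,\overline W^T)^{-1}\overline W\\ \overline W^T(\omega-\overline W\,\overline W^T)^{-1}&\frac{\omega}{z-g}(\omega-\overline W^T\overline W)^{-1}\end{pmatrix}.\tag{16}$$
The corresponding spectral measures have bounded total variation and, with high probability, bounded support. Convergence of their Stieltjes transforms thus implies weak convergence.

### C.2 Low-rank teachers

Let $J_0$ be the number of visible modes. Put $A_\alpha=\hat u_\alpha^T\Pi_k\overline W\hat v_\alpha$ and $B_\alpha=|\Pi_k\hat u_\alpha|^2$.

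**Lemma 2.** *Under the hypotheses of Thm 2(b):*

1. *For $\alpha\le J_0$, we have $\hat s_\alpha\to s(\lambda_\alpha)$ and*
$$\hat s_\alpha A_\alpha\to(1+\lambda_\alpha^{-1})\mu_\alpha,\qquad \hat s_\alpha^2B_\alpha\to(1+\lambda_\alpha^{-1})^2(\mu_\alpha+a_k).$$
2. *For each fixed $\alpha>J_0$, we have $\hat s_\alpha\to b$, $A_\alpha\to0$ and $B_\alpha\to a_k/a$.*
3. *The sum $\sum_\alpha|A_\alpha|$ is bounded. With high probability, $B_\alpha\ge a_k/(3a)$ for all but at most $2r$ indices.*

**Proof:** Benaych-Georges & Nadakuditi (2012) prove the stated limits of $\hat s_\alpha$ for a fixed-rank perturbation of Gaussian noise. They also compute the overlaps of visible modes. We recover these from (16), together with what we need at the edge.

Here $\tilde\nu=a\delta_0$, and (6) becomes
$$z-g=\frac{\omega+1}{z},\qquad z^2=\frac{(\omega+1)(\omega+a)}{\omega}.$$
The relevant branch has $|\omega|>\sqrt a$ and is analytic off $[-b,b]$.

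Let $\bar v_\alpha$, $\alpha\le r$, be right singular vectors of $\overline W$, completed orthonormally if $G$ is singular. On the span of the vectors $(\bar u_\alpha,0)$ and $(0,\bar v_\alpha)$, the matrix (16) is block diagonal with blocks
$$\frac1{\omega-\lambda_\alpha}\begin{pmatrix}(\omega+1)/z&\sqrt{\lambda_\alpha}\\ \sqrt{\lambda_\alpha}&(\omega+a)/z\end{pmatrix}.\tag{17}$$

Write $\hat u_\alpha=\hat u_\alpha^\parallel+\hat u_\alpha^\perp$ for the decomposition along $\mathcal U=\operatorname{col}U$ and its complement. Both spaces are invariant under $\Pi_k$.

The law of $Y$ is invariant under rotations of $\mathcal U^\perp$, so each $\hat u_\alpha^\perp$ has a uniformly distributed direction. Concentration on the sphere and a union bound give, uniformly in $\alpha$,
$$B_\alpha=|\Pi_k\hat u_\alpha^\parallel|^2+(a_k/a)|\hat u_\alpha^\perp|^2+o(1).\tag{18}$$

For part 1, write $\lambda=\lambda_\alpha$ and $s=s(\lambda)$. Exactly one eigenvalue of $\mathbf Y$ tends to $s$, with eigenvector $(\hat u_\alpha,\hat v_\alpha)/\sqrt2$. Only block $\alpha$ of (17) has a pole there, and at that pole $dz/d\omega=(\lambda^2-a)/(2s\lambda^2)$.

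Taking residues shows that, up to a common sign,
$$\hat u_\alpha^\parallel=c\,\bar u_\alpha+o(1),\qquad \overline W\hat v_\alpha=\sqrt\lambda\,d\,\bar u_\alpha+o(1),$$
where
$$s^2c^2=\frac{(\lambda+1)(\lambda^2-a)}{\lambda^2},\qquad s\sqrt\lambda\,cd=\frac{\lambda^2-a}{\lambda}.$$
It follows that $s^2(1-c^2)=a(1+\lambda^{-1})^2$. Now $A_\alpha\to\sqrt\lambda\,cd\,w_{k\alpha}$, and (18) gives $B_\alpha\to c^2w_{k\alpha}+(1-c^2)a_k/a$. These are the limits in part 1.

For part 2, note that $z^2-b^2=(\omega-\sqrt a)^2/\omega$. Every block of (17) is therefore $O(|z-b|^{-1/2})$ near $b$, even when $\lambda_\alpha=\sqrt a$. So the limiting spectral measures have no atom at $b$. Since $\hat s_\alpha\to b$, this forces $\hat u_\alpha^\parallel\to0$. Part 2 follows from (18) and the bound $|A_\alpha|\le\|\overline W\|\,|\hat u_\alpha^\parallel|$.

For part 3, $\sum_\alpha|A_\alpha|$ is at most the nuclear norm of $\overline W_k$. Also $\sum_\alpha|\hat u_\alpha^\parallel|^2\le r$, so at most $2r$ indices have $|\hat u_\alpha^\perp|^2<1/2$. Apply (18) to the others. ∎

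## D Derivation of the transfer formulas: proof of Thm 2

### D.1 Any size

Let $\mathcal M=\mathbb E[(W(t)-\overline W)(W(t)-\overline W)^T]$. If an orthogonal $O$ commutes with $\overline W\,\overline W^T$, then $O\overline WO'=\overline W$ for some orthogonal $O'$. The hypothesis then gives $O\mathcal MO^T=\mathcal M$.

A symmetric matrix commuting with every such $O$ has the form $\psi_t(\overline W\,\overline W^T)$. Combined teachers with the same $\nu$ differ by rotations, so they have the same $\psi_t$. Finally,
$$\mathbb E\,E_k(t)=\operatorname{tr}(\Pi_k\mathcal M)=\int\psi_t\,d\nu_k.\qquad ∎$$

### D.2 Low rank

We first treat $W(t)=f_t(Y)$, for either choice of $F$. Put $x_\alpha=f_t(\hat s_\alpha)$. Since the $\hat v_\alpha$ are orthonormal,
$$E_k(t)=\operatorname{tr}G_{kk}-\sum_\alpha\big(2x_\alpha A_\alpha-x_\alpha^2B_\alpha\big).$$
Call the $\alpha$th summand the *gain* of mode $\alpha$.

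**Visible modes.** Put $\vartheta=(1+\lambda_\alpha^{-1})x_\alpha/\hat s_\alpha$. By Lemma 2, the gain is, uniformly in $t$,
$$2\vartheta\mu_\alpha-\vartheta^2(\mu_\alpha+a_k)+o(1).$$
As the mode is learned, $\vartheta$ runs from $o(1)$ to $1+\lambda_\alpha^{-1}$. The maximum gain is $\varphi(\mu_\alpha)$, attained at $\vartheta=\mu_\alpha/(\mu_\alpha+a_k)$. The final gain is the bracket in (3). In particular, that bracket is strictly smaller than $\varphi(\mu_\alpha)$.

**The remaining modes never help.** Fix an integer $M$ and let $x_*=x_{J_0+M}$. The $x_\alpha$ are bounded and nonincreasing in $\alpha$. By parts 2 and 3 of Lemma 2, the total gain of the modes $\alpha>J_0$ is at most
$$2Cx_*-\frac{Ma_k}{2a}x_*^2+o(1)\le\frac{C'}{M}+o(1),$$
uniformly in $t$, with $C,C'$ independent of $M$. Since $M$ is arbitrary, this total is at most $o(1)$.

**The first $J$ stages.** Fix a small $\eta>0$. Put $t_0=0$ and $t_j=t(\hat s_j-\eta,\hat s_j)$ for $1\le j\le J$. By App. B, these times increase with $j$, with high probability. On $[t_{j-1},t_j]$:

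* Each earlier mode is within $\eta$ of its final value.
* The value $x_j$ runs from $o(1)$ to $\hat s_j-\eta$.
* The later modes satisfy $\sum_{\alpha>j}x_\alpha^2=o(1)$, so their total gain is $o(1)$.

For $L\ge3$, the last statement follows from (14) and $\gamma>1/2$. For $L=2$ it follows from (15), because $j\le J$ means $\gamma(1-b/s(\lambda_j))>1/2$.

The largest total gain on this interval is therefore $\Gamma_j+O(\eta)+o(1)$. At $t=0$ the gain is $o(1)$.

**Later times.** For $t\ge t_J$, the first $J$ modes have total gain at most $\Gamma_J+O(\eta)+o(1)$. If $J=J_0$, the remaining modes add at most $o(1)$.

Otherwise $L=2$ and $\gamma(1-b/s(\lambda_{J+1}))<1/2$. While $x_{J+1}\le\eta$, the other visible modes add $O(\eta)$. Once $x_{J+1}>\eta$, the lower bound following (15) applies. For small $\kappa>0$ it gives $x_\alpha\ge n^{-1/2+\kappa}$ for every mode with $\hat s_\alpha\ge b-\kappa$. By the Marchenko–Pastur law there are at least $cn$ such modes. Part 3 of Lemma 2 then shows that $E_k(t)\to\infty$, uniformly over these times.

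Letting $\eta\to0$ proves (4) for the filter $f_t(Y)$, and hence for the TA student.

**The random student.** Condition on $Y$ and apply Thm 1 with $T=n^\gamma$ and $\eta=1/n$. If $C(L,\gamma)$ is large enough, then
$$\sup_{t\le T}\|W(t)-f_t(Y)\|_F\to0.$$
The values of $\sqrt{E_k(t)}$ for the student and for the filter therefore differ by $o(1)$ on $[0,T]$.

By App. B, $t(x,s)=o(T)$ locally uniformly in $0<x<s$. Hence $\|Y-f_T(Y)\|\to0$. The training loss decreases along both flows, so both satisfy $\|Y-W(t)\|_F=o(\sqrt n)$, uniformly for $t\ge T$.

Since $\|\Pi_kZ\|_F^2/n\to a_k$, both test errors diverge uniformly on $[T,\infty)$. Thus the two infima have the same limit. Applying (4) to task $k$ alone gives (5). ∎

### D.3 Extensive rank

For an odd function $f$, the matrix $f(\mathbf Y)$ has upper right block $f(Y)$, and $f(\mathbf Y)^2$ has upper left block $f(Y)f(Y)^T$. Consider the measures whose Stieltjes transforms are
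$$\tfrac1n\operatorname{tr}(\Pi_k\mathcal R_{11})\qquad\text{and}\qquad\tfrac1n\operatorname{tr}(\Pi_k\mathcal R_{12}\overline W^T).$$
By (16) they converge to measures $\pi_k$ and $\chi_k$ with the stated transforms.

Expanding the square in $E_k$ gives (7) for $W(t)=f_t(Y)$. The convergence is uniform on each $[0,T]$, because $(t,s)\mapsto f_t(s)$ is continuous.

If $N/n\to\infty$, the matrix $X$ of App. A.2 has $\|X\|=O(\sqrt{n/N})\to0$ with high probability. This is the standard bound for an $n\times m$ corner of a uniform orthogonal matrix. In operator norm, the gradient field is Lipschitz on bounded sets with a constant independent of dimension. So (11) and Grönwall's inequality give $\sup_{t\le T}\|W(t)-f_t(Y)\|\to0$ for fixed $\epsilon$ and $T$. This proves (7) on $[0,T]$.

By Dini's theorem, $f_T(s)\to s$ uniformly on bounded sets as $T\to\infty$. The training loss is monotone, so for large $T$ both $\|W(t)-Y\|_F^2/n$ and $\|f_t(Y)-Y\|_F^2/n$ are uniformly small on $[T,\infty)$. This extends (7) to all times. ∎

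## E Benefit and interference: proof of Thm 3

The function $\varphi$ is strictly increasing and convex on $[0,\infty)$, with $\varphi(0)=0$. It is therefore superadditive. Each bracket in (3) is at most $\varphi(\mu_\alpha)$, so
$$\Gamma_j\le\sum_{\alpha\le j}\varphi(\mu_\alpha)\le\varphi\Big(\sum_\alpha\mu_\alpha\Big).\tag{19}$$
A rank-one task with $G_{kk}=x$, trained alone, has gain $\varphi(\mu_0)$, where $\mu_0=(x^2-a_k)_+/(x+1)\ge h(x)$.

For two rank-one tasks, write $\lambda=\lambda_1$ and $S=x+y$. Then $\lambda_2=S-\lambda\le x$, and
$$(\lambda-x)(\lambda-y)=q^2xy,\qquad w_{A1}=\frac{\lambda-y}{2\lambda-S},\qquad w_{A2}=\frac{\lambda-x}{2\lambda-S}.$$
As $|q|$ goes from $0$ to $1$, $\lambda$ increases from $\max(x,y)$ to $S$.

**Proof of (b):** The shares of a rank-one task sum to $1$, and $\sum_\alpha w_{k\alpha}\lambda_\alpha=x$. On the visible range,
$$h(\lambda)=\lambda-1-\frac{a-1}{\lambda+1},$$
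which is concave for $a\ge1$. Jensen's inequality gives $\sum_\alpha\mu_\alpha\le h(x)$. Since $a_k<a<x^2$, we have $h(x)<\mu_0$. Now (19) gives $\mathcal T_k<0$.

For $a<1$, take two rank-one tasks. Fix $\ell\in(\sqrt a,1)$ and $x>\ell$, choose $q$ with $x(1-q^2)=\ell$, and let $y\to\infty$. Then $\lambda_2\to\ell$, so both modes are visible, and $\mu_1\to x-\ell$. For large $x$ this exceeds $\mu_0=x-1+O(1/x)$. Hence $\mathcal T_A>0$. ∎

**Proof of (a):** Here $a=2\mathcal A$. Define $\Gamma_1$ and $\Gamma_2$ by (3) whether or not the modes are visible. An invisible mode has $\mu_\alpha=0$, so this does not change the maximum in (5).

*Stopping during the first mode.* The inequality $\Gamma_1>\varphi(\mu_0)$ is equivalent to $w_{A1}h(\lambda)>\mu_0$, and hence to $P(\lambda)>0$. Substitution gives $P(\max(x,y))\le0$. On $\lambda\ge\max(x,y)$ we have $P''=6\lambda-2y-4\mu_0>0$, because $\mu_0<x$. So the inequality holds exactly for $\lambda>\lambda_c$.

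Suppose $a\ge1$. If the second mode is invisible, then $\Gamma_2\le\Gamma_1$. If it is visible, then by (b) neither gain exceeds $\varphi(\mu_0)$. In both cases $\mathcal T_A>0$ is equivalent to $\lambda>\lambda_c$, which is the stated formula.

*Stopping during the second mode when $a<1$.* We show that once $\Gamma_2>\varphi(\mu_0)$ holds, it holds for all larger $\lambda\le S$.

For $\lambda\le1$ the bracket in (3) is negative, so $\Gamma_2\le\varphi(h(\lambda_2))\le\varphi(\mu_0)$. We may therefore restrict to $\lambda\ge\lambda_*=\max(x,y,1)$.

Write $\varphi(\mu)=\max_{0\le\vartheta\le1}[\kappa\mu-\vartheta^2\mathcal A]$, where $\kappa=2\vartheta-\vartheta^2\in[0,1]$. Using this for $\varphi(\mu_2)$ and expanding gives
$$(2\lambda-S)\big(\Gamma_2-\varphi(\mu_0)\big)=\max_{0\le\vartheta\le1}D_\vartheta(\lambda),$$
where, up to a function affine in $\lambda$,
$$D_\vartheta(\lambda)=\Big[\lambda^2+\kappa(\lambda-x)h(S-\lambda)\Big]+a\Big[\frac{x+2y}{\lambda}+\frac{x-y}{2\lambda^2}\Big].$$

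For $a<1$, the function $h$ is convex on $[0,\infty)$ with $0\le h'\le1$. The first bracket thus has distributional second derivative
$$2-2\kappa h'(S-\lambda)+\kappa(\lambda-x)h''(S-\lambda)\ge0.$$
The second bracket has second derivative $2(x+2y)\lambda^{-3}+3(x-y)\lambda^{-4}$, which is positive for $\lambda\ge1$. Hence $\max_\vartheta D_\vartheta$ is convex on $[\lambda_*,S]$.

It is also nonpositive at $\lambda_*$:

* If $\lambda_*=1>\max(x,y)$, this was shown above.
* If $\lambda_*=x=y$, it vanishes, since $\lambda-x$, $\lambda-y$ and $2\lambda-S$ all do.
* If $\lambda_*=\max(x,y)$ and $x\ne y$, then $q=0$ and $\mu_1+\mu_2=h(x)\le\mu_0$, so (19) applies.

A convex function that starts nonpositive stays positive once it becomes positive. So each of the conditions $\Gamma_1>\varphi(\mu_0)$ and $\Gamma_2>\varphi(\mu_0)$ persists as $|q|$ increases. By continuity, the set on which at least one holds has the form $\{|q|>q_c\}$. ∎

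**Proof of (c):** We have $\operatorname{tr}G_{kk}=\sum_\alpha w_{k\alpha}\lambda_\alpha$, and the gain of mode $\alpha$ is at most $\mu_\alpha\le w_{k\alpha}\lambda_\alpha$. Stopping at $j<r$ therefore leaves an error of at least $w_{kr}\lambda_r\to\infty$.

For $j=r$, (3) shows that $w_{k\alpha}\lambda_\alpha$ minus the gain of mode $\alpha$ tends to $w_{k\alpha}+a_k$, for every $\alpha$. Since $\sum_\alpha w_{k\alpha}=r_k$, the joint error tends to $r_k+ra_k$. The same calculation for task $k$ alone gives $r_k+r_ka_k$. ∎

**Proof of (d):** At $q=0$ we have $\mu_2=0$, so $\Gamma_1>\max(\Gamma_0,\Gamma_2)$. By continuity this persists for small $|q|$.

Since $a=1$, we have $\mu_1=(\lambda-y)(\lambda-1)/(2\lambda-S)$. Its logarithmic derivative at $\lambda=x$ is
$$\frac1{x-1}-\frac1{x-y}<0.$$
Hence $\mathcal T_A=\varphi(\mu_1)-\varphi(\mu_0)$ is strictly decreasing in $|q|$ near $0$. ∎
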